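\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hnull}{\mathcal{H}_0}
\newcommand{\pikl}{\pi_{k\ell}}
\newcommand{\pik}{\pi_{k.}}
\newcommand{\pil}{\pi_{.\ell}}
\newcommand{\nkl}{n_{k\ell}}
\newcommand{\nk}{n_{k.}}
\newcommand{\nl}{n_{.\ell}}

\title{Two adjustments of the Rand Index - A proof by the binomial theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adjusted Rand Index ($ARI$) compares two clusterings after removing the agreement due to chance. Sundqvist, Chiquet and Rigaill showed that, under multinomial sampling, (i) a modified index, the $MARI$, is unbiased and has a closed form in the contingency table, (ii) it can be computed in linear time, and (iii) the usual $ARI$ has an explicit bias, which vanishes under independence and is at most $8/n$ for $n$ individuals. We give a shorter, self-contained proof. Both adjustments are read from the coefficient of $s^2t^2$ in a product with one factor per individual. The factors of the two products differ only by a term in $st$, and the binomial theorem applied to that term gives both the closed form and the bias. No case analysis of overlapping pairs is needed. As a complement, we determine the worst-case bias of the usual adjustment term: it is at most $1/(2n)$ and asymptotic to $27/(64n)$.

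\medskip\noindent
\textbf{Keywords} Clustering $\cdot$ Rand Index $\cdot$ Multinomial model $\cdot$ Generating function
\end{abstract}

\section{Introduction}

A common way to compare two clusterings is to count the pairs of individuals on which they agree \citep{rand1971}. Some agreement occurs by chance, so one subtracts an estimate of what independent clusterings would give. The standard adjustment, due to \citet{hubert1985}, treats the cluster sizes as fixed. \citet{morey1984} considered the multinomial model instead, where individuals are sampled from a population and the sizes are random.

\citet{sundqvist2020} completed the multinomial analysis, allowing any dependence between the clusterings. Their main result is spread over several statements: the unbiasedness and closed form of the $MARI$ (their Lemmas 5--7), its computation in linear time (their Section 3), and the exact bias of the $ARI$ with the bound $8/n$ (their Section 4).\footnote{All numbering and comparisons refer to the arXiv version.} Their proof splits the pairs of pairs of individuals into three families, according to their overlap. Each family is counted and its expectation is computed. Its observed contribution is then expressed through the contingency table, which takes a further split into four cases for pairs sharing one individual.

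The shortest alternative we know of comes from the theory of $U$-statistics. The bias is an instance of the covariance formula of \citet{hoeffding1948}. The closed form follows from the inclusion--exclusion identity behind the unbiased kernel dependence estimator of \citet{song2007}; see \citet{berrett2021} for a closely related statistic on contingency tables. These two tools are themselves proved by sorting tuples of indices by their coincidences, and each pattern must still be evaluated in the model and in the table. Written out in full, this route reorganises the overlap analysis but does not remove it.

\begin{center}\S\end{center}

This note removes that analysis, by working with one row and one column of the table at a time and with single individuals in place of pairs. We proceed as follows.
\begin{enumerate}
\item Expand two polynomials by the binomial theorem (Lemma~\ref{lem}). This is the only auxiliary result.
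\item Read one coefficient in each expansion and obtain the main result of \citet{sundqvist2020} in full (Propositions~\ref{prop:mari}, \ref{prop:time} and \ref{prop:ari}).
\item Deduce their variance formula as a special case, and replace the bound $8/n$ by the optimal one (Section~\ref{sec:bias}). The main proof does not depend on this part.
\end{enumerate}
The tools are classical. In particular, the expectation of our second polynomial is the factorial moment generating function of the bivariate binomial distribution, which goes back at least to \citet{aitken1935}. What we contribute is their use for this theorem. No cited result is needed in the proofs.

\section{Statistical Model}

\subsection{The Rand Index and its two adjustments}

Individual $i\in\{1,\dots,n\}$ has a label $C^1_i\in\{1,\dots,K\}$ in the first clustering and a label $C^2_i\in\{1,\dots,L\}$ in the second. In the multinomial model, the couples $(C^1_i,C^2_i)$ are independent and equal $(k,\ell)$ with probability $\pikl$. Let $\nkl$ be the number of individuals with labels $(k,\ell)$. A dot denotes summation over an index. The null hypothesis $\Hnull$ states that $\pikl=\pik\pil$ for all $k,\ell$; it is not assumed unless we say so. Put
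\[
\theta=\sum_{k,\ell}\pikl^2,\qquad
\tau=\sum_{k,\ell}\pikl\pik\pil,\qquad
\theta_0=\sum_{k,\ell}\pik^2\pil^2 .
\]
These three numbers lie in $[0,1]$, and they are equal under $\Hnull$.

Let $C^1_{ij}$ and $C^2_{ij}$ be the indicators of $C^1_i=C^1_j$ and of $C^2_i=C^2_j$. The modified Rand Index is the proportion of pairs placed together by both clusterings:
\[
MRI=\binom n2^{-1}\sum_{i<j}C^1_{ij}C^2_{ij}=\binom n2^{-1}\sum_{k,\ell}\binom{\nkl}{2}.
\]
Two individuals fall in the same cell with probability $\theta$, so $\E(MRI)=\theta$. Adjusting for chance means subtracting an estimator of $\theta_0$. The two estimators to be compared are
\[
\widehat\theta_0=\frac{1}{6\binom n4}\sum_{\Q}C^1_{ij}C^2_{i'j'}\quad(n\ge4),
\qquad
\widetilde\theta_0=\binom n2^{-2}\sum_{k,\ell}\binom{\nk}{2}\binom{\nl}{2}\quad(n\ge2),
\]
where $\Q$ is the set of the $\binom n2\binom{n-2}2=6\binom n4$ ordered couples $(\{i,j\},\{i',j'\})$ of disjoint pairs. They define
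\[
MARI=MRI-\widehat\theta_0,\qquad ARI=2\,(MRI-\widetilde\theta_0).
\]
As in \citet{sundqvist2020}, neither index is divided by a maximal value. Their targets are $\theta-\theta_0$ and $2(\theta-\theta_0)$.

\subsection{Two polynomials - one factor per individual}

Fix a row $k$ and a column $\ell$. Let $x_i$ and $y_i$ be the indicators of $C^1_i=k$ and of $C^2_i=\ell$, and define two polynomials in $s$ and $t$:
\[
F_{k\ell}=\prod_{i=1}^n(1+sx_i+ty_i),\qquad
G_{k\ell}=\prod_{i=1}^n(1+sx_i)(1+ty_i)=(1+s)^{\nk}(1+t)^{\nl}.
\]
We write $[s^2t^2]$ for the coefficient of $s^2t^2$. Expectations of polynomials are taken coefficient by coefficient.

\begin{lemma}[Expansions in $st$]\label{lem}
For all $k$ and $\ell$,
\begin{align}
F_{k\ell}&=\sum_{r=0}^{\nkl}\binom{\nkl}{r}(-st)^r\,(1+s)^{\nk-r}(1+t)^{\nl-r},\label{eq:F}\\
\E(G_{k\ell})&=\sum_{r=0}^{n}\binom nr(\pikl\,st)^r\,(1+\pik s+\pil t)^{n-r}.\label{eq:G}
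\end{align}
\end{lemma}

\begin{proof}
Grouping equal factors and writing $1+s+t=(1+s)(1+t)-st$ gives
\[
F_{k\ell}=(1+s)^{\nk-\nkl}\,(1+t)^{\nl-\nkl}\,\big((1+s)(1+t)-st\big)^{\nkl}.
\]
Since the individuals are independent,
\[
\E(G_{k\ell})=\big((1+\pik s+\pil t)+\pikl\,st\big)^n .
\]
Apply the binomial theorem to the last power in each line.
\end{proof}

\subsection{The $MARI$ - expectation and closed form}

\begin{prop}\label{prop:mari}
Let $n\geq4$. For every $\pi$ we have $\E(\widehat\theta_0)=\theta_0$, and hence $\E(MARI)=\theta-\theta_0$. Moreover, for any two clusterings,
\begin{equation}\label{eq:closed}
6\binom n4\,\widehat\theta_0=\sum_{k,\ell}\left[\binom{\nk}2\binom{\nl}2-\nkl(\nk-1)(\nl-1)+\binom{\nkl}2\right].
\end{equation}
\end{prop}

\begin{proof}
Unbiasedness is immediate, as in the original proof: for disjoint pairs, $C^1_{ij}$ and $C^2_{i'j'}$ are independent with means $\sum_k\pik^2$ and $\sum_\ell\pil^2$.

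To form $s^2t^2$ in the product $F_{k\ell}$, one takes $s$ from two factors and $t$ from two others. Thus $[s^2t^2]F_{k\ell}=\sum_{\Q}x_ix_jy_{i'}y_{j'}$. Summing $x_ix_j$ over $k$ gives $C^1_{ij}$, and summing $y_{i'}y_{j'}$ over $\ell$ gives $C^2_{i'j'}$, so
\[
6\binom n4\,\widehat\theta_0=\sum_{k,\ell}[s^2t^2]F_{k\ell}.
\]
In \eqref{eq:F}, only $r=0,1,2$ contribute to this coefficient. They give the three terms of \eqref{eq:closed}, in that order.
\end{proof}

\begin{remark}
Formula \eqref{eq:closed} is a compact form of Lemma 7 of \citet{sundqvist2020}. To compare them, put
\[
a=\sum_k\binom{\nk}2,\quad b=\sum_\ell\binom{\nl}2,\quad m=\sum_{k,\ell}\binom{\nkl}2,\quad d=\sum_{k,\ell}\nkl(\nk-1)(\nl-1).
\]
The expression in their Lemma 6 equals $d-2m$. After correcting a misprint ($\nk$ for $\nl$ in the last sum), the one in their Lemma 7 is
\[
\tfrac14\big[(2a+n)(2b+n)-4m-4(d-2m)-2n(a+b)-n^2\big]=ab-d+m,
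\]
which is the right side of \eqref{eq:closed}.
\end{remark}

\section{Implementation - linear time and space}

The algorithm is that of \citet{sundqvist2020}; we only check that it applies to \eqref{eq:closed}. As usual, labels are coded by integers at most $n$, and arithmetic operations have unit cost.

\begin{prop}\label{prop:time}
The $MRI$, $MARI$ and $ARI$ can be computed in $O(n)$ time and space, whatever the numbers of clusters.
\end{prop}

\begin{proof}
One pass over the labels gives the margins. The sum $\sum_{k,\ell}\binom{\nk}2\binom{\nl}2$ is the product of a sum over rows and a sum over columns. All the other summands needed vanish when $\nkl=0$. Two stable counting sorts, one per label, make the members of each cell consecutive. A last pass then lists the nonempty cells, at most $n$ in number, with their counts.
\end{proof}

\section{The $ARI$ of Hubert and Arabie}

\subsection{Expectation under the multinomial model}

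We now read the same coefficient in the second expansion. Let $\mathrm{bias}_n=\theta_0-\E(\widetilde\theta_0)$, so that
\[
\E(ARI)=2(\theta-\theta_0)+2\,\mathrm{bias}_n .
\]
We use three nonnegative weights, whose sum is $1$:
\[
w_0=\frac{(n-2)(n-3)}{n(n-1)},\qquad w_1=\frac{4(n-2)}{n(n-1)},\qquad w_2=\frac{2}{n(n-1)}.
\]

\begin{prop}\label{prop:ari}
For every $n\ge2$ and every $\pi$, we have $\E(\widetilde\theta_0)=w_0\theta_0+w_1\tau+w_2\theta$, that is,
\begin{equation}\label{eq:bias}
\mathrm{bias}_n=w_1(\theta_0-\tau)+w_2(\theta_0-\theta).
\end{equation}
Under $\Hnull$, the bias and $\E(ARI)$ are zero. In general the bias can be nonzero, and $|\mathrm{bias}_n|<4/n$.
\end{prop}

\begin{proof}
We have $[s^2t^2]G_{k\ell}=\binom{\nk}2\binom{\nl}2$. The terms $r=0,1,2$ of \eqref{eq:G} therefore give
\[
\E\left[\binom{\nk}2\binom{\nl}2\right]
=6\binom n4\pik^2\pil^2+n(n-1)(n-2)\,\pikl\pik\pil+\binom n2\pikl^2 .
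\]
Summing over $k,\ell$ and dividing by $\binom n2^2$ proves the formula. Under $\Hnull$ we have $\theta=\tau=\theta_0$, so the bias and $\E(ARI)$ vanish. For $\pi_{11}=\pi_{22}=1/2$ we have $\theta=1/2$ and $\tau=\theta_0=1/4$, so the bias is $-w_2/4\neq0$. Finally, since $\theta,\tau,\theta_0\in[0,1]$,
\[
|\mathrm{bias}_n|\le w_1+w_2=\frac{4n-6}{n(n-1)}<\frac4n.\qedhere
\]
\end{proof}

\begin{remark}
Expression \eqref{eq:bias} is the one that \citet{sundqvist2020} bound by $8/n$. With the constant $4$, their bound also covers the bias of the $ARI$ itself, which is twice as large. The proof of their main result is now complete.
\end{remark}

\subsection{The bias as a covariance - variance and worst case}\label{sec:bias}

Let $S^1$ and $S^2$ be the proportions of pairs placed together by the first and by the second clustering. Then $\widetilde\theta_0=S^1S^2$ and $\theta_0=\E(S^1)\E(S^2)$, so
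\begin{equation}\label{eq:cov}
\mathrm{bias}_n=-\Cov(S^1,S^2).
\end{equation}

\paragraph{Variance of the $MRI$.}
Take two copies of one clustering, with class probabilities $p_h$, so that $S^1=S^2=S$. Equations \eqref{eq:bias} and \eqref{eq:cov} give the variance formula of \citet{simpson1949}:
\begin{equation}\label{eq:var}
\V(S)=w_1\Big(\sum_hp_h^3-\big(\sum_hp_h^2\big)^2\Big)+w_2\Big(\sum_hp_h^2-\big(\sum_hp_h^2\big)^2\Big).
\end{equation}
The $MRI$ is the statistic $S$ of the clustering whose classes are the cells $(k,\ell)$. Hence
\[
\V(MRI)=w_1\Big(\sum_{k,\ell}\pikl^3-\theta^2\Big)+w_2\,(\theta-\theta^2),
\]
which \citet{sundqvist2020} obtain by a separate calculation.

\paragraph{The largest possible bias.}
For $u\in[0,1]$, put $v_n(u)=w_1(u^3-u^4)+w_2(u^2-u^4)$.

\begin{prop}\label{prop:sharp}
For $n\geq2$, the supremum $B_n$ of $|\mathrm{bias}_n|$ over all $K$, $L$ and $\pi$ equals $\max_{[0,1]}v_n$. In particular,
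\[
\frac{27}{64\,n}\le B_n\le\frac{27n-22}{64\,n(n-1)}\le\frac1{2n}.
\]
\end{prop}

\begin{proof}
In \eqref{eq:var}, let $u=(\sum_hp_h^2)^{1/2}$. Every $p_h$ is at most $u$, so $\sum_hp_h^3\le u^3$ and $\V(S)\le v_n(u)$. Thus $\V(S^1)$ and $\V(S^2)$ are both at most $\max v_n$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality, $B_n\le\max v_n$.

Conversely, fix $u\in[0,1]$. Take two identical clusterings, with one class of probability $u$ and $K-1$ classes of probability $(1-u)/(K-1)$. As $K\to\infty$, we have $\sum_hp_h^2\to u^2$ and $\sum_hp_h^3\to u^3$. Hence $|\mathrm{bias}_n|=\V(S)\to v_n(u)$, and $B_n\geq\max v_n$.

On $[0,1]$ we have $u^3-u^4\le27/256$ and $u^2-u^4\le1/4$, which gives the first upper bound. The second is equivalent to $n\ge2$. For the lower bound,
\[
v_n(3/4)=\frac{54n-45}{128\,n(n-1)}\ge\frac{27}{64\,n}.\qedhere
\]
\end{proof}

\begin{remark}
The extremal family is Scenario 1 in the numerical study of \citet{sundqvist2020}. They observed a bias typically below $10^{-2}$ for $n$ larger than $64$. Proposition~\ref{prop:sharp} gives $|\mathrm{bias}_n|\le10^{-2}$ for every distribution as soon as $n\ge50$.
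\end{remark}

\section{Conclusion}

The multinomial analysis of the $MARI$ and the $ARI$ reduces to one coefficient in two polynomials. Compared with the earlier arguments, this has three benefits.
\begin{itemize}
\item Overlapping pairs are never classified. The three lemmas on families of pairs of pairs and the two lemmas converting them to table counts are replaced by two uses of the binomial theorem.
\item The closed form and the bias have one explanation. The $ARI$ lets an individual serve in a row and in a column at once, which is the term $st\,x_iy_i$. Removing this term gives \eqref{eq:closed}, and taking its expectation gives \eqref{eq:bias}.
\item Nothing is lost. The identities are exact for every sample size at which the indices are defined and for every joint distribution. The variance of the $MRI$ and the optimal bound on the bias follow from them in a few lines.
\end{itemize}

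\end{document}
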